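\documentclass{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\hcum}{\widehat{\mathrm{cum}}}
\newcommand{\nA}[1]{\|#1\|_{\mathbb{A}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Minimax test for state dependence of multidimensional diffusions plus noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether the diffusion matrix of a $d$-dimensional diffusion is constant, using noisy observations with step $h$ up to time $T=h^{-\kappa}$. For driftless diffusions with periodic coefficients of Sobolev smoothness $s$, we determine the exponent of the minimax separation rate. When $d\ge2$ there are five regimes. As $T$ grows, the rate follows Ingster's rate, stops at $h^{s/4}$, decreases as $(h^3/T)^{s/(4s+10)}$, stops again at $h^{s/2}$, and finally decreases as $(h^{3/2}/T)^{s/(4s+8)}$. The last three regimes do not occur for $d=1$. Their lower bounds come from an explicit anisotropic coefficient which imitates Brownian motion, and they are attained by two cumulant-type statistics. In the third regime, every test based on the usual local means has a suboptimal exponent.
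\end{abstract}

\section{Introduction}

Let $X$ be the $d$-dimensional diffusion process defined by
\begin{align*}
\dd X_t=c(X_t)^{1/2}\dd W_t,
\end{align*}
where $W$ is a Wiener process. The unknown positive definite matrix $c$ is $2\pi$-periodic in each coordinate, so that $X$ modulo $2\pi$ is ergodic. We observe
\begin{align*}
Y_i=X_{ih}+\varepsilon_i\in\mathbf{R}^d,\qquad i=1,\ldots,n,
\end{align*}
where $h=h_n\to0$, $T=nh\to\infty$, and the noise is i.i.d.\ with unknown law. How far from a constant must $c$ be for its dependence on the state to be detectable?

The question comes from \citet{NU18}. Extending \citet{KU14} to noisy data, they construct likelihood-ratio, Rao and Wald-type tests from local means. Their main application asks whether the diffusion matrix of $2$-dimensional wind velocity depends on the state. Their alternative is a fixed parametric family, and their result on power is consistency. We leave the form of the dependence unspecified and look for the detection boundary.

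Local averaging of noisy data is developed in \citet{JLMPV09}, and \citet{VD12} use it to check models for a scalar volatility. \citet{B17} obtains near-optimal detection rates for volatility-like processes, with the alternative measured along the path as a function of time. Lower bounds under noise are given by \citet{GJ01}, \citet{MS10} and \citet{R11} for deterministic volatility, where the observations are Gaussian. \citet{BR26} find the sharp boundary for testing constancy of a deterministic volatility without noise, and note that state dependence needs another formulation. To our knowledge, the minimax rate for a state-dependent diffusion matrix under noise has not been determined.

The noise lets us locate $X_t$ only to within $h^{1/4}$. Above this scale the problem behaves like signal detection with $Th^{-1/2}$ observations, and the rate is the one familiar from \citet{IS03}. Finer oscillations of $c$ cannot be located, but they make the increments slightly non-Gaussian. For $d=1$ they always create positive kurtosis. For $d\ge2$ the process need not be reversible, and we show that the kurtosis and several further terms can be cancelled at once. The minimax rate is decided by the first term which cannot be cancelled. This term changes when the oscillations become finer than $h^{1/2}$, the displacement of $X$ in one step.

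Several ingredients are borrowed. The first statistic is a quadratic specification statistic in the spirit of \citet{HM93}, and its lower bound uses Ingster's random signs. The statistic for the third regime rests on the fourth Bartlett identity for martingales \citep{M94}. Our expansion is a time-dependent Bloch wave expansion. For self-adjoint periodic operators the fourth-order Bloch coefficient is known to have a fixed sign \citep{COV06}; our construction exploits the failure of such a rule in non-divergence form. The entropy contraction which we use follows from the inequality of \citet{G75}.

Section 2 gives the notation and assumptions. Section 3 states the theorems and composes the tests. Section 4 presents the least favourable coefficient, Section 5 concludes, and Section 6 contains the proofs.

\section{Notation and assumption}

We use the following notation.
\begin{enumerate}
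\item $A[k]:=k^TAk$ and $k\cdot k':=k^Tk'$, without conjugation for complex vectors.
\item $c_0$ is the Lebesgue mean of $c$, and $U:=c-c_0=\sum_{\omega\in\mathbf{Z}^d\setminus\{0\}}\hat U(\omega)e^{\ii\omega\cdot x}$. We set
\[
\|U\|_a^2:=\sum_\omega|\omega|^{2a}|\hat U(\omega)|^2,\qquad \nA{U}:=\sum_\omega|\hat U(\omega)|.
\]
Thus $\|U\|_0$ is the normalised $L^2$ distance from $c$ to the constants.
\item $\nu$ is the invariant law of $X$ modulo $2\pi$, identified with its density relative to the uniform law, and $\bar c:=\int c\,\dd\nu$.
\item For $\omega\ne0$ and a symmetric matrix $A$, we write
\[
\lambda:=|\omega|^2/2,\qquad \nn:=\omega/|\omega|,\qquad R:=I-2\nn\nn^T,\qquad u:=A\nn-A[\nn]\nn.
\]
Note that $A[k]-A[Rk]=4(\nn\cdot k)(u\cdot k)$.
\item $\ell:=h^{1/4}$ and $N:=T/\ell^2$.
\item $\cum$ is the joint cumulant, $\hcum$ is that of the empirical distribution, and $\KL$ is relative entropy.
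\item $C$ is a generic constant, and $\lesssim$ is inequality up to a constant. A quantity is \emph{negligible} if it is $O(h^m)$ for every $m$.
\end{enumerate}

We fix $s>2+d/2$ and $L\ge2$, and assume the following.
\begin{enumerate}
\item[(A1)] $L^{-1}I\le c\le LI$ and $\|U\|_s\le L$.
\item[(A2)] $X_0$ has law $\nu$ on $[0,2\pi)^d$.
\item[(A3)] The $\varepsilon_i$ are i.i.d., centred and independent of $X$, with $\E|\varepsilon_i|^m\le(Ldm)^m$ for all $m\ge1$.
\item[(AT)] $T\asymp h^{-\kappa}$ for some $\kappa>d/(4s-d)$.
\end{enumerate}

\begin{remark}
The noise may be asymmetric, and its covariance is unknown and may be singular. Our lower bounds use standard normal noise. They remain valid in any larger model, for instance one with an unknown drift which may vanish. The upper bounds are proved for zero drift.
\end{remark}

\section{Theorems and composition of tests}

We consider the hypotheses
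\begin{align*}
H_0\colon\ c\text{ is constant},\qquad H_1(\rho)\colon\ \|c-c_0\|_0\ge\rho.
\end{align*}
The minimax risk is $\mathcal{R}_n(\rho):=\inf_\phi\{\sup_{H_0}\E\phi+\sup_{H_1(\rho)}\E(1-\phi)\}$. The infimum is over all tests, and the suprema are over all coefficients and noise laws satisfying (A1)--(A3).

\subsection{Minimax separation rate}

\begin{theorem}\label{main}
Let $d\ge2$, assume (A1)--(A3) and (AT), and define
\begin{align*}
\gamma:=\begin{cases}
(2\kappa+1)/(4s+d),&\kappa\le(4s+d-4)/8,\\
1/4,&(4s+d-4)/8\le\kappa\le s-1/2,\\
(\kappa+3)/(4s+10),&s-1/2\le\kappa\le2s+2,\\
1/2,&2s+2\le\kappa\le2s+5/2,\\
(\kappa+3/2)/(4s+8),&2s+5/2\le\kappa.
\end{cases}
\end{align*}
Then for every $\eta_0>0$,
\begin{align}\label{rate}
\mathcal{R}_n(h^{s\gamma-\eta_0})\to0,\qquad \mathcal{R}_n(h^{s\gamma+\eta_0})\to1.
\end{align}
\end{theorem}

On each of the two plateaus, a polynomially longer record leaves the exponent unchanged. The same proof covers the scalar case, and shows that the last three regimes are caused by the dimension.

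\begin{theorem}\label{scalar}
Let $d=1$, under the same assumptions. Then \eqref{rate} holds with $\gamma$ as above for $\kappa\le s-1/2$, and with $\gamma=(\kappa+3/2)/(4s+4)$ for $\kappa\ge s-1/2$.
\end{theorem}

The quasi-likelihoods of \citet{NU18} are built on means of at least $h^{-1/2}$ consecutive observations. In the third regime these means lose information at a polynomial rate.

\begin{theorem}\label{means}
In Theorem \ref{main}, let $s-1/2<\kappa\le2s+2$ and $\gamma':=(\kappa+7/2)/(4s+12)$, so that $\gamma'<\gamma$. Restrict the tests to functions of the means of consecutive disjoint blocks of $p_n\ge h^{-1/2}$ observations. Then the minimax risk at $\rho=h^{s\gamma'+\eta_0}$ tends to $1$ for every $\eta_0>0$.
\end{theorem}

We now compose the tests. Fix $\eta>0$, small in terms of $\eta_0,s,d,\kappa$. Each statistic is computed for every direction $v$ which is a coordinate vector or a sum of two coordinate vectors. Note that $\max_v|A[v]|\asymp|A|$ for symmetric $A$.

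\subsection{Fourier-type statistic}

Let $\bar Y_j$ be the mean of the $j$-th block of $p=\lceil h^{-1/2}\rceil$ observations. Put
\[
Z_j:=\frac{(v\cdot(\bar Y_{3j+2}-\bar Y_{3j+1}))^2}{ph},\qquad \Omega:=h^{\eta-\min(\gamma,1/4)}.
\]
Let $\hat\mu_1(\omega)$ and $\hat\mu_2(\omega)$ be the sample covariances of $Z_j$ and $e^{-\ii\omega\cdot\bar Y_{3j}}$ over the first and the last third of the record. Define
\[
\mathcal{S}_n:=\mathrm{Re}\sum_{0<|\omega|\le\Omega}\hat\mu_1(\omega)\overline{\hat\mu_2(\omega)}.
\]

\subsection{Cumulant-type statistics}

These are used when $\gamma>1/4$. Let $w:=2h\lceil h^{-1/2-3\eta}\rceil$. For even $i$, let $B_{i,j}$ be the mean of $v\cdot Y_l$ over the odd $l$ with $(l-i)h\in(jw,(j+1)w)$. Set
\[
y_i:=v\cdot Y_i-B_{i,-2},\qquad f_i:=B_{i,2}-B_{i,-2},\qquad f_i':=B_{i,3}-B_{i,-2}.
\]
If $\gamma\le1/2$, let $p':=\lceil h^{2\gamma-1}\rceil$, $\tau:=2p'h\asymp h^{2\gamma}$, and
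\[
m_i:=\frac1{p'}\sum_{l=0}^{p'-1}v\cdot(Y_{i+2p'+2l}-Y_{i+2l}),\qquad
\varphi:=\frac1{p'}\sum_{l=0}^{p'-1}1_{(2lh,\,2lh+\tau]}.
\]
The signal part of $m_i$ is $\int\varphi(t-ih)\,v\cdot\dd X_t$, and $\int\varphi^2\asymp\tau$. With the empirical distribution over all admissible even $i$, define
\begin{align*}
\mathcal{K}_n&:=\frac{\hcum(f',f',f',f')-\hcum(f,f,f,f)}{6w},\qquad
\mathcal{B}_n:=\frac{\hcum(m,m,f,f)}{\int\varphi^2}-\mathcal{K}_n,\\
\mathcal{D}_n&:=3\,\hcum(y,y,f,f)-\tfrac73\,\hcum(y,y,y,f)-\tfrac23\,\hcum(y,f,f,f).
\end{align*}
We shall see that $\mathcal{B}_n$ measures $\|U\|_{-1}^2$ and $\mathcal{D}_n$ measures $\|U\|_{-2}^2$.

The test rejects $H_0$ if $\mathcal{S}_n>h^{-\eta}\Omega^{d/2}/N$ for some $v$. When $\gamma>1/4$, it also rejects if for some $v$
\begin{align}\label{thresholds}
\begin{cases}
\mathcal{K}_n>h^{3/4-6\eta}T^{-1/2},&d=1,\\
\mathcal{B}_n>h^{3/2-3\gamma-6\eta}T^{-1/2},&d\ge2,\ \gamma\le1/2,\\
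\mathcal{D}_n>h^{3/4-6\eta}T^{-1/2},&d\ge2,\ \gamma>1/2.
\end{cases}
\end{align}

\section{A least favourable 2-dimensional diffusion}

Identify $\mathbf{R}^2$ with $\mathbf{C}$ and take the frequencies
\[
\omega_1=65(1+\ii),\qquad \omega_2=5(1+\ii)(5+12\ii),\qquad \omega_3=65(2+\ii).
\]
Their squared lengths are in the ratio $2:2:5$. Let $M_j$ be given, in the orthonormal frame along $(\omega_j,\ii\omega_j)$, by
\[
M_1=\begin{bmatrix}-1&0\\0&5\end{bmatrix},\qquad
M_2=\sqrt3\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
M_3=\sqrt8\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Let $O$ range over six rotations. The rotations $1$ and $\ii$ have weight $\pi_O=527/2304$. The rotations $(3\pm4\ii)/5$ and $\ii(3\pm4\ii)/5$ have weight $\pi_O=625/4608$. The $36$ vectors $\pm O\omega_j$ are distinct points of $\mathbf{Z}^2$. Define
\[
U_*(x):=\sum_{j=1}^3\sum_O\sqrt{\pi_O}\,|\omega_j|^2\,OM_jO^T\cos(O\omega_j\cdot x).
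\]

\begin{proposition}\label{design}
Let the sums run over the frequencies of $U_*$, with $A=\hat U_*(\omega)$. For all $k,\xi\in\mathbf{R}^2$,
\begin{gather}
\sum\lambda^{-1}A[k]A[Rk]=0,\qquad \sum\lambda^{-2}A[k]A[Rk](\nn\cdot k)^2=0,\label{d1}\\
\begin{split}
&\sum\lambda^{-2}A[k]\{A[R(k+\xi)]-A[Rk]-4(\nn\cdot k)(u\cdot\xi)\}\\
&\qquad=2\{|k+\xi|^4-|k|^4-4(k\cdot\xi)|\xi|^2-|\xi|^4\}.
\end{split}\label{d2}
\end{gather}
\end{proposition}

Our alternative is $c(x)=I+\alpha U_*(x/\delta)$. By \eqref{d1}, the fourth and sixth cumulants of its long increments have no linear growth at order $\alpha^2$. By \eqref{d2}, the effect of one observation with weight $\xi$ telescopes, except for terms of degree at least three in $\xi$.

\section{Conclusion}

Under noise, state dependence of a diffusion matrix remains detectable far below the scale at which the state can be located. In two or more dimensions this is polynomially harder than in one, and the rate has a second plateau at the sampling scale. The simulation design of \citet{NU18} has $\kappa=3/7$, which lies in the first regime; the new regimes concern much longer records. We have determined exponents only. Logarithmic factors, adaptation to $s$, rougher coefficients and upper bounds with an unknown drift are not treated here.

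\section{Proof}

To prove uniform statements, we consider an arbitrary sequence of parameters and pass to subsequences when convenient.

By (A1), $c$ is bounded in $C^2$, so the generator has divergence form with a bounded first-order term. We use the two-sided Gaussian bounds and the H\"older continuity of its fundamental solution \citep{A68}. They imply, uniformly in $c$, that $\nu$ is H\"older continuous and bounded above and below, and that $X$ modulo $2\pi$ satisfies Doeblin's condition at time $1$. This has two consequences for functionals of $X$ modulo $2\pi$ and the noise. First, the average over the record of a stationary sequence of functionals of windows of length at most $1$ has variance at most $C/T$ times that of one term. Second, the first and last thirds of the record may be taken independent, at a negligible cost in total variation.

\subsection{Expansion of cumulants}

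Whenever we use this subsection, we first change variables linearly so that $c_0=I$. This replaces $\mathbf{Z}^d$ by another lattice and $v$ by $c_0^{1/2}v$. It changes all norms by bounded factors only.

Extend $X$ to negative times by stationarity. For a deterministic, compactly supported step function $k$ with values in $\mathbf{C}^d$, put
\[
\Phi_\omega(t):=\E\exp\Big(\ii\omega\cdot X_t+\int_{-\infty}^tk\cdot\dd X-\frac12\int_{-\infty}^tk\cdot k\Big).
\]
It\^o's formula gives
\begin{align}\label{ode}
\Phi_\omega'=-(\lambda-\ii\omega\cdot k)\Phi_\omega+\frac12\sum_{\omega'}\hat U(\omega')[k+\ii\omega]\,\Phi_{\omega+\omega'}.
\end{align}
On iterating, $\Phi_0'$ has no term of order one in $U$. Its term of order two is $\sum_\omega F_{\omega,t}$, where, with $A=\hat U(\omega)$ and $P=\omega\cdot\int_r^tk$,
\begin{align}\label{F}
F_{\omega,t}(k):=\frac14A[k_t]\int_{-\infty}^t\bar A[k_r+\ii\omega]\,e^{-\lambda(t-r)+\ii P}\dd r.
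\end{align}
The part of $\int F_{\omega,t}\dd t$ of degree four in $k$ is
\begin{align}\label{Q}
Q_\omega(k):=\frac14\iint_{r<t}e^{-\lambda(t-r)}A[k_t]\Big\{\bar A[k_r]-2(k_r^T\bar A\omega)P+\frac12\bar A[\omega]P^2\Big\}\dd r\,\dd t.
\end{align}

\begin{lemma}\label{expansion}
Let $\nA{U}$ be sufficiently small, and let $k$ vanish outside an interval of length $w$.
\begin{enumerate}
\item[(i)] If $|k|\le w^{-1/2}$, then $\sum_\omega\sup_t|\Phi_\omega(t)-1_{\omega=0}|^2\lesssim\|U\|_0^2$.
\item[(ii)] If $k$ is real and $|k|\le1$, then $|Q_\omega(k)|\lesssim w^2|\hat U(\omega)|^2$, and the fourth cumulant of $\int k\cdot\dd X$ is
\[
24\sum_\omega Q_\omega(k)+O\big(w\nA{U}\|U\|_0\|U\|_{-2}+w^2\nA{U}^2\|U\|_0^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $|k|\le w^{-1/2}$, then $|P|\le|\omega|(t-r)^{1/2}\le\lambda(t-r)/2+1$. Hence
\[
\int_{-\infty}^t|k_r+\ii\omega|^2\,|e^{-\lambda(t-r)+\ii P}|\,\dd r\le C
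\]
for every $\omega$, including $0$. The $\Phi_\omega$ are uniformly bounded, so we can solve \eqref{ode} by variation of constants and iterate. The term of order $j$ in $U$ is bounded by the convolution power $(C|\hat U|)^{*j}(\omega)$. Young's inequality gives (i).

At $\omega=0$ the bound is at most $C^j\nA{U}^{j-2}\|U\|_0^2$ for $j\ge2$. Thus $\log\Phi_0(\infty)$ equals the terms of orders two and three, up to $O(\nA{U}^2\|U\|_0^2)$. Cauchy's estimate on the ball of radius $w^{-1/2}$ gives the second remainder in (ii), and also the bound on $Q_\omega$.

A term of order three has nonzero frequencies with $\omega_1+\omega_2+\omega_3=0$. It is the integral over $t$ of $\hat U(\omega_1)[k_t]$ times a double integral with decay rates $|\omega_1|^2/2$ and $|\omega_3|^2/2$. For $|k|\le\min(|\omega_1|,|\omega_3|)/4$, the double integral is $O(|\hat U(\omega_2)||\hat U(\omega_3)|)$. By Cauchy's estimate, the quartic part of the term is at most $Cw(|\omega_1|^{-2}+|\omega_3|^{-2})\prod_j|\hat U(\omega_j)|$ for $|k|\le1$. Summation gives the first remainder.
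\end{proof}

In $Q_\omega+Q_{-\omega}$ the real and imaginary parts of $A$ contribute separately. It therefore suffices to compute with real $A$.

\begin{lemma}\label{explicit}
Let $A$ be real. If $k$ is constant on $(-\infty,t]$ and $|k|<|\omega|/2$, then
\begin{align}\label{constant}
\frac{F_{\omega,t}+F_{-\omega,t}}2=-\frac12A[k]A[\nn]+\frac{A[k]A[Rk]}{4(\lambda+2(\nn\cdot k)^2)}.
\end{align}
For constant $k$ and $\xi$, the quartic part of $\int_0^\infty\{F_{\omega,t}(k+\xi1_{(-\infty,0]})-F_{\omega,t}(k)\}\dd t$ is
\begin{align}\label{jump}
\frac{A[k]}{4\lambda^2}\{A[R(k+\xi)]-A[Rk]-4(\nn\cdot k)(u\cdot\xi)\}.
\end{align}
\end{lemma}

\begin{proof}
Let $D(k)=\lambda-\ii\omega\cdot k$. For constant $k$, the integral in \eqref{F} is
\[
J(k):=\frac{A[k+\ii\omega]}{D(k)}=-2A[\nn]+\frac{A[k]+2\ii|\omega|\,u\cdot k}{D(k)}.
\]
Averaging over $\pm\omega$ gives \eqref{constant}. The integral in the second claim equals $A[k]\{J(k+\xi)-J(k)\}/(4D(k))$. The linear and quadratic parts of $J$ are $2\ii|\omega|(u\cdot k)/\lambda$ and $A[Rk]/\lambda$. Also $1/D(k)=\lambda^{-1}(1+2\ii(\nn\cdot k)/|\omega|+\cdots)$. Collecting the terms of degree four gives \eqref{jump}.
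\end{proof}

\begin{proof}[Proof of Proposition \ref{design}]
We have $\hat U_*(\pm O\omega_j)=\sqrt{\pi_O}\,\lambda_jOM_jO^T$. Apart from the weight $\pi_O$, each summand is a trigonometric polynomial in the angle of $O$, with harmonics $0,\pm2,\pm4,\pm6$ only. Multiplication by $\ii$ removes $\pm2$ and $\pm6$. The weights remove $\pm4$, because $\mathrm{Re}((3+4\ii)/5)^4=-527/625$. Hence the sum over $\pm O\omega_j$ is twice the average $\langle\cdot\rangle$ over all rotations.

Let $k$ be a unit vector at angle $\vartheta$ from $\omega_j$. Then $M_j[k]$ equals $2-3\cos2\vartheta$, $\sqrt3\cos2\vartheta$ and $\sqrt8\sin2\vartheta$ for $j=1,2,3$. The reflection $R$ fixes the first two and changes the sign of the third. We obtain
\[
\begin{array}{c|ccc}
&j=1&j=2&j=3\\\hline
\langle M_j[k]^2\rangle&17/2&3/2&4\\
\langle M_j[k]M_j[Rk]\rangle&17/2&3/2&-4\\
\langle M_j[k]M_j[Rk]\cos^2\vartheta\rangle&5/4&3/4&-2
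\end{array}
\]
The second row is orthogonal to $(2,2,5)$ and the third row sums to zero. This proves \eqref{d1}.

Next, let $\xi$ be a unit vector at angle $\vartheta'$ from $k$. Then $\sum_j\langle M_j[k]M_j[R\xi]\rangle=4+2\cos2\vartheta'=2+4(k\cdot\xi)^2$. This gives the part of \eqref{d2} which is quadratic in $\xi$. The linear part is invariant under rotations, and also under reflections because $RM_jR=\pm M_j$. It is therefore a multiple of $|k|^2k\cdot\xi$. At $\xi=k$ its average is $\sum_j\langle3M_j[k]M_j[Rk]-M_j[k]^2\rangle=18-14=4$, as required.
\end{proof}

\subsection{Upper bounds}

Let $U_\le$ be the part of $U$ with frequencies $|\omega|\le\Omega$. By (AT), $\Omega^d/T\to0$.

\begin{lemma}\label{fourier}
Let $\mu(\omega):=\E[(Z_j-\E Z_j)e^{-\ii\omega\cdot\bar Y_{3j}}]$, and let $|\mu|$ be its Euclidean norm over $0<|\omega|\le\Omega$. Then
\[
\mathcal{S}_n=|\mu|^2+O_P(b|\mu|+b^2),\qquad b:=\Omega^{d/4}N^{-1/2}+(\Omega^d/T)^{1/2}\|U\|_0.
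\]
If $\|U\|_0$ is bounded away from zero, so is $\max_v|\mu|$ for large $n$. If $\nA{U}\to0$, then
\begin{align}\label{low}
\|U_\le\|_0\lesssim\max_v|\mu|+\nA{U}\|U\|_0.
\end{align}
\end{lemma}

\begin{proof}
Let $\psi$ be a trigonometric polynomial of degree at most $\Omega$. By its Taylor series, the function $\sup_{|z|\le1/\Omega}|\psi(\cdot+z)|$ has $L^2$ norm at most $e^d\|\psi\|_{L^2}$. Outside an event of negligible probability, $\bar Y_{3j}$ is within $1/\Omega$ of the value of $X$ at the end of its block. Hence $\E|\psi(\bar Y_{3j})|^2\lesssim\|\psi\|_{L^2}^2$.

Put $g=(c-\bar c)[v]$. By It\^o's isometry, the conditional mean of $Z_j-\E Z_j$ at the end of block $3j$ is that of $\int\chi(t)g(X_t)\dd t$. Here $\chi\ge0$ is supported on the next two blocks, and $\int\chi\asymp1$. This conditional mean has $L^2$ norm $O(\|U\|_0)$.

Decompose $\hat\mu_a-\mu$, $a=1,2$, into three vectors.
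\begin{itemize}
\item The martingale part has a covariance operator of norm $O(1/N)$, by the first paragraph.
\item The centred predictable part has norm $O_P((\Omega^d/T)^{1/2}\|U\|_0)$, by mixing.
\item The error from estimating $\E Z_j$ has norm $O_P(N^{-1/2}+T^{-1/2}\|U\|_0)$. Indeed, the vector of sample means of $e^{-\ii\omega\cdot\bar Y_{3j}}$ has norm $O_P(1)$, by the first paragraph and mixing.
\end{itemize}
By independence of the two thirds, the inner product of the two martingale parts is $O_P(\Omega^{d/2}/N)$. The inner product of one martingale part with a vector $z$ determined by the other third is $O_P(|z|N^{-1/2})$. The expansion of $\mathcal{S}_n$ follows.

We have $\mu(\omega)=\int\chi(t)\E[g(X_t)e^{-\ii\omega\cdot\bar Y_{3j}}]\dd t$. For fixed $\omega$ the expectation is $\widehat{g\nu}(\omega)+o(1)$. The functions $g\nu$ have mean zero and are equicontinuous, and their $L^2$ norm is $\gtrsim\|U\|_0$ for some $v$. This proves the second claim.

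Finally, the signal part of $\bar Y_{3j}$ is $X_t$ minus a stochastic integral over a window of length $O(\ell^2)$. Since $\Omega\ell\to0$, the expectation equals $(1+o(1))\sum_{\omega'}\hat g(\omega')\Phi_{\omega'-\omega}(t)$ for some $k$ with $|k|\lesssim\Omega$, uniformly in $|\omega|\le\Omega$. The convolution bound in the proof of Lemma \ref{expansion} does not depend on $k$. Hence this sum differs from $\hat g(\omega)$ by a sequence of Euclidean norm $O(\nA{U}\|U\|_0)$, which gives \eqref{low}.
\end{proof}

Let $\mathcal{K},\mathcal{B},\mathcal{D}$ be the statistics with $\hcum$ replaced by $\cum$. A noise variable contributes to a fourth cumulant only if it appears in all four arguments. There is no such variable for $(m,m,f,f)$. The contributions cancel in $\mathcal{K}$, and also in $\mathcal{D}$ because $3-7/3-2/3=0$. So the three quantities depend on $X$ alone, and vanish under $H_0$.

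\begin{lemma}\label{sampling}
If $\nA{U}\lesssim w^{1/2}$, then $\mathcal{K}_n-\mathcal{K}$, $\mathcal{B}_n-\mathcal{B}$ and $\mathcal{D}_n-\mathcal{D}$ are $o_P$ of their thresholds in \eqref{thresholds}.
\end{lemma}

\begin{proof}
Split each argument into a \emph{fast} part, made of the noise with even indices, and the remaining \emph{slow} part. The two families are independent. In every $L^p$, the slow parts of $y,f,f'$ have size $O(w^{1/2})$ and that of $m$ has size $O(\tau^{1/2})$. The fast parts of $y$ and $m$ have sizes $O(1)$ and $O((h/\tau)^{1/2})$, while $f$ and $f'$ have none. Expand each empirical cumulant by multilinearity and normalise each argument by its size.

Consider a monomial in slow variables. By It\^o's formula, its conditional mean at the start of its window is within $O(\nA{U})$ of a constant. Split the indices into classes with disjoint windows, and treat the martingale and predictable parts separately. The error of the empirical moment is $O_P((w/T)^{1/2}+\nA{U}T^{-1/2})=O_P((w/T)^{1/2})$. The same bound follows for cumulants of slow variables.

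Fast variables are independent at time lags above $C\tau$, where we read $\tau=h$ for $y$. Conditioning on the slow variables, we see that each mixed empirical moment is the true fast moment times the empirical slow moment, up to $O_P((\tau/T)^{1/2})$. Mixed cumulants of a product law vanish. So every mixed empirical cumulant is $O_P((\tau/T)^{1/2})$.

Restoring the sizes and using $\tau\lesssim h^{1/2}$, the three errors are $O_P(T^{-1/2})$ times
\[
w^{3/2},\qquad hw\tau^{-3/2}+w^{3/2},\qquad (hw)^{1/2}+w^{5/2}.
\]
The claim follows from $w\asymp h^{1/2-3\eta}$.
\end{proof}

\begin{lemma}\label{signal}
Let $\gamma>1/4$ and $\nA{U}\to0$, and put
\[
\mathcal{E}:=w\nA{U}\|U\|_0\|U\|_{-2}+w^2\nA{U}^2\|U\|_0^2+w^2\|U_\le\|_0^2.
\]
Write $a_\omega=|A[v]|^2$ and $b_\omega=\mathrm{Re}(A[v]\bar A[Rv])$ with $A=\hat U(\omega)$. Up to negligible terms, and with sums over the frequencies of $U-U_\le$,
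\[
\mathcal{K}=\sum\frac{b_\omega}{\lambda}+O\Big(\frac{\mathcal{E}}w\Big),\qquad
\mathcal{B}=\sum\frac{a_\omega}{\lambda}+O\Big(\frac{\mathcal{E}}\tau+\tau\|U\|_0^2\Big),\qquad
\mathcal{D}=\sum\frac{a_\omega}{\lambda^2}+O(\mathcal{E}).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{expansion}(ii) and polarisation, we may compute all cumulants from $24\sum Q_\omega$ over these frequencies, with error $O(\mathcal{E})$. There $\lambda w\gtrsim h^{-\eta}$, so the region $t-r>w/2$ in \eqref{Q} is negligible. Thus zones where $k$ varies contribute separately if they are at distance at least $w$.

The weight function of $f'$ is that of $f$ with its constant stretch lengthened by $w$. By \eqref{constant}, this adds $w\sum b_\omega/(4\lambda)$ to $\sum Q_\omega$. This gives $\mathcal{K}$.

For $xf+zm$, the weight is $k=(x+z\varphi)v$ within distance $w$ of the support of $\varphi$. Consider the coefficient of $x^2z^2$ in \eqref{Q}. The terms containing $\varphi(t)^2$ give $b_\omega\int\varphi^2/(4\lambda)$, by \eqref{constant}. The term containing $\varphi(r)^2$ gives $a_\omega\int\varphi^2/(4\lambda)$. Every other term is a double integral of $\varphi(t')\varphi(t'')$ against a kernel bounded by $C|A|^2$, and so is $O(\tau^2|A|^2)$. Since $\cum(m,m,f,f)$ is four times the sum of these coefficients, we obtain $\mathcal{B}$.

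For $xf+zy$, the weight rises to $(x+z)v$, jumps to $xv$ at time $ih$, and later falls to zero. By \eqref{jump},
\[
\sum Q_\omega=C_1(x+z)^4+C_2x^4+\sum\frac{(3b_\omega-a_\omega)x^3z+b_\omega x^2z^2}{4\lambda^2},
\]
where $C_1,C_2$ do not depend on $x,z$. The cumulants of $(y,y,f,f)$, $(y,y,y,f)$ and $(y,f,f,f)$ are therefore
\[
24C_1+\sum\frac{b_\omega}{\lambda^2},\qquad 24C_1,\qquad 24C_1+\frac32\sum\frac{3b_\omega-a_\omega}{\lambda^2}.
\]
In $\mathcal{D}$ both $C_1$ and the $b_\omega$ cancel.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{main} and \ref{scalar}]
Under $H_0$ the rejection probability tends to zero, by Lemmas \ref{fourier} and \ref{sampling}. Under the alternative, put $\delta:=\|U\|_0^{1/s}\ge h^{\gamma-\eta_0/s}$. By Lemma \ref{fourier} we may assume $\delta\to0$. Let $\theta:=\min(1,s-d/2-2)>0$. Interpolation with $\|U\|_s\le L$ gives
\begin{align}\label{interp}
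\nA{U}\lesssim\delta^{s-d/2}\le\delta^{2+\theta},\qquad \|U\|_{-j}\gtrsim\delta^{j}\|U\|_0=\delta^{s+j}\quad(j=1,2).
\end{align}

Suppose $\gamma\le1/4$. Then $\Omega\delta\to\infty$, so $\|U_\le\|_0\sim\delta^s$, and \eqref{low} gives $\max_v|\mu|\gtrsim\delta^s$. Since $Nh^{\gamma(2s+d/2)}\gtrsim1$, the statistic $\mathcal{S}_n$ rejects with probability tending to one.

Suppose $\gamma>1/4$. In every such case $N\gtrsim h^{-4s\gamma}$, and hence $T\gtrsim h^{-(4s-2)\gamma}$. Together with $\Omega\le h^{-\gamma}$, this gives $h^{-\eta}b=o(\delta^{s+2+\theta})$. By Lemma \ref{fourier}, $\mathcal{S}_n$ rejects if $\|U_\le\|_0/\delta^{s+2+\theta}\to\infty$. So we may assume
\[
\|U_\le\|_0\lesssim\delta^{s+2+\theta}.
\]
Then $\delta^s\lesssim\|U-U_\le\|_0\lesssim\Omega^{-s}$. Thus $\delta\lesssim1/\Omega$, and Lemma \ref{sampling} applies. Moreover, $U_\le$ contributes a vanishing fraction of $\|U\|_{-1}$ and of $\|U\|_{-2}$, so that $\|U\|_{-2}\lesssim\|U\|_{-1}/\Omega$. From \eqref{interp} we get
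\[
\mathcal{E}=o(\|U\|_{-2}^2),\qquad
\mathcal{E}\lesssim(w\Omega^{-2-\theta}+w^2\Omega^{-2})\|U\|_{-1}^2=o(h\|U\|_{-1}^2).
\]
If $\gamma\le1/2$, we also have $h\le\tau=o(\delta^2)$. Lemma \ref{signal} now shows that, for some $v$, $\mathcal{B}\gtrsim\delta^{2s+2}$ when $\gamma\le1/2$, and $\mathcal{D}\gtrsim\delta^{2s+4}$ when $\gamma>1/2$. For $d=1$ we have $b_\omega=a_\omega$, so $\mathcal{K}\gtrsim\delta^{2s+2}$.

In these three cases we have, respectively,
\[
(4s+10)\gamma\le\kappa+3,\qquad (4s+8)\gamma=\kappa+3/2,\qquad (4s+4)\gamma=\kappa+3/2.
\]
So the ratio of the signal to its threshold in \eqref{thresholds} tends to infinity. Lemma \ref{sampling} completes the proof.
\end{proof}

\subsection{Lower bounds for $\gamma\ge1/4$}

The noise is now standard normal. Let $1/\delta$ be an integer with $h^C\le\delta\lesssim h^{1/4+\eta}$, and let $\alpha$ be a small constant times $\delta^s$. Let $P$ be the law under
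\[
c(x)=I+\alpha U_*(x/\delta),
\]
where $d=2$, or $d=1$ and $U_*=\cos$. Let $P_0$ be the law under the constant $\bar c$. Both coefficients satisfy (A1), and $\|U\|_0\asymp\delta^s$. The case $d>2$ follows by appending independent Brownian coordinates.

The invariant density satisfies $\Delta(\nu-1)=-\sum_{i,j}\partial_i\partial_j((c-I)^{(i,j)}\nu)$. Parseval's identity gives
\begin{align}\label{initial}
\|\nu-1\|_{L^2}\lesssim\sup|c-I|\to0.
\end{align}
It is therefore enough to compare the two laws given $X_0$.

\begin{proposition}\label{entropy}
Uniformly in $X_0$, the relative entropy of the law of $(Y_i)$ under $P$ with respect to $P_0$ is at most $o(1)$ plus a constant times
\[
\begin{cases}
T\alpha^4\delta^4h^{-3/2},&d=1,\\
T\alpha^4\delta^{10}h^{-3},&d=2,\ \delta\ge h^{1/2},\\
T\alpha^4\delta^8h^{-3/2},&d=2,\ \delta\lesssim h^{1/2+\eta}.
\end{cases}
\]
For the block means of Theorem \ref{means}, the second bound improves to $T\alpha^4\delta^{12}h^{-7/2}$.
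\end{proposition}

\begin{proof}
Put $r^2=h^{1/2}/4$, $q=\lceil ah^{-1/2}\rceil$ and $w=qh$, with a small constant $a$ chosen in Step 2. Divide the observations into consecutive groups of between $q$ and $2q$ members. Separate the groups by times $0=b_0<b_1<\cdots$, with $b_j\in h(\mathbf{Z}+1/2)$ for $j\ge1$. Then $w_j:=b_{j+1}-b_j\in[w,3w]$. In the case of block means, let the groups refine the blocks and retain only the group means.

We use the auxiliary variables $G_j:=X_{b_j}+r\zeta_j$, with independent $\zeta_j$. Under $P_0$, $\zeta_j$ is standard normal. Under $P$ with $d=2$, its density with respect to the standard normal law is
\[
1+\frac{\alpha^2\delta^4}{2r^4}(|z|^4-8|z|^2+8),
\]
which is at least $1/2$ for large $n$. This gives
\[
\E e^{k\cdot r\zeta_j}=e^{r^2k\cdot k/2}(1+\Gamma(k)),\qquad \Gamma(k):=\tfrac12\alpha^2\delta^4(k\cdot k)^2.
\]
For $d=1$ we keep $\zeta_j$ standard normal and put $\Gamma=0$.

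\emph{Step 1: a recursion for the entropy.}
Let $V_j$ consist of the data in $(b_j,b_{j+1})$ and of $G_{j+1}$. Consider a real linear form in $V_j$. Let $k_t$ be the sum of its weights attached to times $\ge t$, and let $m=\sup_t|k_t-k_{b_j}|$ over the block. Since $\bar c\ge I/2$ and $w_j\le r^2$, its $P_0$-variance given $X_{b_j}$ is at least
\[
\frac h{w_j}m^2+\Big(r^2+\frac{w_j}2\Big)(|k_{b_j}|-m)_+^2
\ge\frac{|k_{b_j}|^2}{w_j/h+1/(r^2+w_j/2)}
\ge\Big(r^2+\frac{w_j}4\Big)|k_{b_j}|^2.
\]
So the $P_0$-law of $V_j$ given $X_{b_j}$ can be generated from $G_j$ as follows. Add an independent $N(0,w_jI/4)$ variable, copy the result into every entry, and add a suitable independent centred Gaussian vector. Call this Markov kernel $\Pi$.

Let $\mathcal{Y}_j$ be the data before $b_j$. Let $E_j$ be the relative entropy of $\mathcal{Y}_j$, and $D_j$ the conditional relative entropy of $G_j$ given $\mathcal{Y}_j$. Let $\mu_j$ and $\mu_j^0$ be the laws of $V_j$ given $\mathcal{Y}_j$ under $P$ and $P_0$. Let $\tilde\mu_j$ be the image under $\Pi$ of the $P$-law of $G_j$ given $\mathcal{Y}_j$. The chain rule reads
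\[
E_{j+1}+D_{j+1}=E_j+\E\,\KL(\mu_j\|\mu_j^0).
\]

Suppose that a reference law is Gaussian with covariance at most $\sigma^2I$. Convolving both arguments of $\KL$ with $N(0,tI)$ then multiplies it by at most $\sigma^2/(\sigma^2+t)$. Indeed, the derivative in $t$ is minus half the relative Fisher information, which is at most $-\KL/(\sigma^2+t)$ by the Gaussian logarithmic Sobolev inequality \citep{G75}.

Under $P_0$, the law of $G_j$ given $\mathcal{Y}_j$ is Gaussian. Its covariance is $O(h^{1/2})$, as is seen by comparing $G_j$ with the last group mean. Hence $\E\,\KL(\tilde\mu_j\|\mu_j^0)\le(1-c_1)D_j$ for some $c_1=c_1(a)>0$.

Write $\dd\mu_j/\dd\tilde\mu_j=1+\varrho_j$ and $x=\dd\tilde\mu_j/\dd\mu_j^0$. The function $H(x)=x\log x-x+1$ satisfies
\[
H((1+\varrho)x)\le H(x)+\varrho x\log x+\varrho^2x,\qquad x|\log x|\lesssim H(x)+\sqrt{xH(x)}.
\]
Therefore $H((1+\varrho)x)\le(1+c_1)H(x)+C\varrho^2x$ when $|\varrho|$ is below a constant $c_2>0$.

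Let $\|\cdot\|_{L^p}$ refer to the law $P(\dd\mathcal{Y}_j)\tilde\mu_j(\dd V_j)$. The set $|\varrho_j|>c_2$ adds at most $c_2^{-m}\|\varrho_j\|_{L^{2m+2}}^{m+1}\|\log x\|_{L^2}$, for any integer $m$. Here $\|\log x\|_{L^2}\le n^C$ for large $n$, with $C$ independent of $a$. To see this, note that the log density of $\Pi$ is bounded above by a power of $n$. Next, $-\log\mu_j^0$ is a quadratic polynomial in the data with polynomially bounded coefficients. Finally, $x\log^2x\le1$ for $x\le1$. Summing the recursion, and using $D_0\to0$, we bound the total relative entropy by
\begin{align}\label{recursion}
o(1)+C\sum_j\|\varrho_j\|_{L^2}^2+C_mn^C\sum_j\|\varrho_j\|_{L^{2m+2}}^{m+1}.
\end{align}

\emph{Step 2: reduction to Laplace transforms.}
By Jensen's inequality, the norms of $\varrho_j$ can only increase if we also condition on the whole past at time $b_{j-1}$, where $b_{-1}:=0$. We then compare two laws of the data in $(b_{j-1},b_{j+1})$ together with $G_{j+1}$. Centre these variables at $X_{b_{j-1}}$ and divide each by the $P_0$-standard deviation of its noise. Call the result $V$.

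Let $M(\xi)$ and $\tilde M(\xi)$ be the two values of $\E\exp(\xi\cdot V-\xi\cdot\xi/2)$. Define $k$ from the linear form $\xi\cdot V$ as in Step 1. Since $\Pi$ commutes with translations,
\begin{align*}
M&=(1+\Gamma(k_{b_{j+1}}))\,\E\exp\Big(\int_{b_{j-1}}^{b_{j+1}}k\cdot\dd X\Big),\\
\tilde M&=(1+\Gamma(k_{b_j}))\,\E\exp\Big(\int_{b_{j-1}}^{b_j}k\cdot\dd X+\frac12\int_{b_j}^{b_{j+1}}\bar c[k]\Big).
\end{align*}
By Fourier inversion, the two densities at $z$ with respect to the standard normal law are $\E M(z+\ii z')$ and $\E\tilde M(z+\ii z')$, with $z'$ standard normal.

The second density is bounded below. Indeed, if $\zeta_j$ were normal, $V$ would be standard normal noise plus a centred vector $S$ with $\E|S|^2\lesssim w(q+r^{-2})\lesssim1$. Its density would be $\E e^{z\cdot S-|S|^2/2}\ge e^{-\E|S|^2/2}$. The actual density is at least half of this. Thus, with $\xi=z+\ii z'$ for independent standard normal $z,z'$,
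\begin{align}\label{laplace}
\|\varrho_j\|_{L^p}^p\lesssim\sup_{X_{b_{j-1}}}\E|M(\xi)-\tilde M(\xi)|^p.
\end{align}

Let $K=\sup|k|$. Since $|c-\bar c|\lesssim\alpha$, It\^o's formula gives
\begin{align}\label{crude}
|M-\tilde M|\lesssim\alpha e^{CK^2w}.
\end{align}
Here and below, the constant in this exponent does not depend on $a$. By L\'evy's maximal inequality, $\ell K$ is sub-Gaussian with an absolute constant. First fix $m$ so that $n^{C+1}\alpha^{m+1}\to0$ in \eqref{recursion}. Then take $a$ so small that $e^{CK^2w}$ has a bounded moment of order $4m+4$. The last sum in \eqref{recursion} is now $o(1)$, and so is the term $j=0$ of the first sum.

\emph{Step 3: expansion for $j\ge1$.}
Extend $k$ to the past as a constant. Rescale space by $\delta$ and time by $\delta^2$, so that $U$ becomes $\alpha U_*$ and $k$ becomes $\tilde k=\delta k$. Suppose $\delta K\le1/4$. By \eqref{ode}, the ratios $\Theta_\omega=\Phi_\omega/\Phi_0$, $\omega\ne0$, solve
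\[
\Theta_\omega'=-(\lambda-\ii\omega\cdot\tilde k)\Theta_\omega+\frac\alpha2\sum_{\omega'}\Big\{\hat U_*(\omega')[\tilde k+\ii\omega]\Theta_{\omega+\omega'}-\hat U_*(\omega')[\tilde k]\Theta_{\omega'}\Theta_\omega\Big\},
\]
with $\Theta_0=1$. We have $\mathrm{Re}(\lambda-\ii\omega\cdot\tilde k)\ge|\omega|^2/4$. So the integral form of this system is a contraction with constant $O(\alpha)$ on $\{\sup_{\omega,t}|\Theta_\omega(t)|\le2\}$. This remains true when differences are weighted by $e^{t/8}$.

Consequently, the solution started from any point $X_{b_{j-1}}$ approaches, at rate $e^{-t/8}$, the solution started at $-\infty$. The latter is $O(\alpha)$, and is analytic in $(\alpha,\tilde k)$ on a fixed ball. Since $w/\delta^2\gtrsim h^{-2\eta}$, the two solutions differ negligibly after $b_j$.

Return to the original units. Let $F_t$ be the logarithmic derivative of $\E\exp(\int^tk\cdot\dd X-\frac12\int^t\bar c[k])$, computed from the solution started at $-\infty$. It is $O(\alpha^2)$ as $\alpha\to0$. It is even in $k$ because $U_*$ is even, and has no quadratic part by the definition of $\bar c$. For $\delta K\le1/8$, Cauchy's estimates give $|F_t|\lesssim\alpha^2\delta^2K^4$ and
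\[
F_t=F_t^{(4)}+F_t^{(6)}+O(\alpha^2\delta^6K^8+\alpha^3\delta^2K^4).
\]
Here $F_t^{(l)}$ is the part of degree $l$ of $\sum_\omega F_{\omega,t}$ in \eqref{F}.

Up to a negligible error and a factor $O(e^{CK^2w})$, the difference $M-\tilde M$ equals
\[
(1+\Gamma(k_{b_{j+1}}))\exp\Big(\int_{b_j}^{b_{j+1}}F_t\,\dd t\Big)-1-\Gamma(k_{b_j}).
\]
When $\delta K>1/8$ we use \eqref{crude} instead, since $e^{-K^2w}$ is then negligible. For $d=1$ this gives $\|\varrho_j\|_{L^2}\lesssim\alpha^2(\delta/\ell)^2$. There are $O(N)$ groups, so the first bound of the proposition follows. For $d=2$ we obtain
\begin{align}\label{remainder}
|M-\tilde M|\lesssim e^{CK^2w}\big\{|\Xi_4|+|\Xi_6|+\alpha^2(\delta/\ell)^6+\alpha^3(\delta/\ell)^2\big\},
\end{align}
where
\[
\Xi_4:=\int_{b_j}^{b_{j+1}}F_t^{(4)}\dd t+\Gamma(k_{b_{j+1}})-\Gamma(k_{b_j}),\qquad
\Xi_6:=\int_{b_j}^{b_{j+1}}F_t^{(6)}\dd t.
\]
These are Gaussian polynomials of fixed degree, so their $L^4$ and $L^2$ norms are comparable. It remains to bound the latter.

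\emph{Step 4: cancellation.}
Write $k=\sum_t\xi_t1_{(-\infty,t]}$, where $t$ runs over the observation times and $b_{j+1}$. Let $\mathsf{T}_l(t_1,\ldots,t_l)$ be the symmetric coefficient tensor of $\Xi_l$ in the weights $\xi_t$, with $t_1\le\cdots\le t_l$.

Consider the corresponding coefficient of $F_t^{(l)}$. For $t\le t_1$ it vanishes, by \eqref{constant} and \eqref{d1}. For $t>t_1$ only $r\le t_1$ contributes in \eqref{F}, so it is at most $C\alpha^2\delta^{l-2}e^{-(t-t_1)/\delta^2}$. Hence
\begin{align}\label{t1}
|\mathsf{T}_l|\lesssim\alpha^2\delta^l,\qquad \mathsf{T}_4=0\ \text{ if }t_1=b_{j+1}.
\end{align}

Suppose now that exactly one or two of the four times equal $t_1$, and let $t'>t_1$ be the next time. We claim that
\begin{align}\label{t2}
|\mathsf{T}_4|\lesssim\alpha^2\delta^4\big(e^{-(t'-t_1)/\delta^2}+e^{-|t_1-b_j|/\delta^2}\big).
\end{align}
If $t_1<b_j$, the terms $\Gamma$ do not contribute, and the claim follows from the decay just shown. If $t_1>b_j$, replace the later indicators by $1$ and extend the integral to $+\infty$. The error is covered by the first exponential. We are left with $\xi1_{(-\infty,t_1]}+k$ for a constant $k$. By \eqref{jump} and \eqref{d2}, the integral agrees with $\Gamma(k+\xi)-\Gamma(k)$ in degrees one and two in $\xi$. This cancels the two boundary terms of $\Xi_4$, and \eqref{t2} follows.

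For the full data, the $\xi_t$ are independent circular Gaussian vectors. Their variance is $O(1)$ at observation times and $O(\ell^{-2})$ at $b_{j+1}$, with total $O(\ell^{-2})$. Distinct monomials are orthogonal, so
\[
\E|\Xi_l|^2\lesssim\sum|\mathsf{T}_l|^2\prod_{i=1}^l\E|\xi_{t_i}|^2.
\]
By \eqref{t1}, $\E|\Xi_6|^2\lesssim\alpha^4(\delta/\ell)^{12}$.

If $\delta\ge h^{1/2}$, fix $t_2,t_3,t_4$ and sum over $t_1$ using \eqref{t1} and \eqref{t2}. This gives
\[
\E|\Xi_4|^2\lesssim\alpha^4\delta^8\cdot\frac{\delta^2}h\cdot\ell^{-6}=\alpha^4(\delta/\ell)^{10}.
\]
If $\delta\lesssim h^{1/2+\eta}$, both exponentials in \eqref{t2} are negligible, because $t'-t_1$ and $|t_1-b_j|$ are at least $h/2$. Only $t_1=t_2=t_3<b_{j+1}$ remains, and
\[
\E|\Xi_4|^2\lesssim\alpha^4\delta^8\ell^{-4}.
\]
In each case these bounds dominate the squares of the other terms in \eqref{remainder}, since $\alpha\le\delta^2$. Multiplying by $N=T/\ell^2$ proves the second and third bounds.

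For group means, $\xi_t$ is constant within a group and has size $O(\ell)$ in every $L^p$. The weight at $b_{j+1}$ has size $O(\ell^{-1})$, so the sizes sum to $O(\ell^{-1})$. For $\delta\ge h^{1/2}$, the triangle inequality with \eqref{t1} and \eqref{t2} gives
\[
\|\Xi_4\|_{L^2}\lesssim\alpha^2\delta^4\cdot\frac{\ell\delta^2}h\cdot\ell^{-3}=\alpha^2(\delta/\ell)^6.
\]
All other terms in \eqref{remainder} obey the same bound. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{means}, and of the lower bounds for $\gamma\ge1/4$]
Take $\delta\asymp h^{\gamma+\eta}$ with $\eta$ small, so that $c$ belongs to $H_1(h^{s\gamma+\eta_0})$. For $d=1$ we have $(4s+4)\gamma\ge\kappa+3/2$. For $d\ge2$ we have $(4s+10)\gamma\ge\kappa+3$ if $\gamma<1/2$, and $(4s+8)\gamma\ge\kappa+3/2$ if $\gamma\ge1/2$. In each case the relevant bound of Proposition \ref{entropy} tends to zero. Pinsker's inequality and \eqref{initial} show that the risk tends to one. For Theorem \ref{means}, take $\delta\asymp h^{\gamma'+\eta}$ and note that $1/4<\gamma'<1/2$.
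\end{proof}

\subsection{Lower bound for $\gamma<1/4$}

\begin{proof}[Proof of the remaining case of Theorems \ref{main} and \ref{scalar}]
Take $\delta\asymp h^{\gamma+\eta}$ with $1/\delta$ an integer, and $\alpha$ and the noise as before. For small $\eta$, the ratio $\delta/\ell$ grows polynomially, and $T\delta^d\to\infty$ by (AT).

Divide the torus into cubes of side $2\pi\delta$ with centres $x_l$. Fix a nonzero smooth vector field $\psi$ supported in the unit ball. For independent uniform signs $\sigma_l$, define
\[
g_\sigma(x):=x+\alpha\delta\sum_l\sigma_l\psi\Big(\frac{x-x_l}\delta\Big),\qquad
c_\sigma:=(Dg_\sigma Dg_\sigma^T)\circ g_\sigma^{-1},
\]
where the sum is extended periodically. Derivatives of order $j$ of $c_\sigma-I$ are $O(\alpha\delta^{-j})$, so (A1) holds. Since $D\psi+D\psi^T$ is nonzero and has integral zero, the distance from $c_\sigma$ to the constants is of order $\alpha$.

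Under $c_\sigma$, we have $X=g_\sigma(Z)$, where $Z$ is Brownian motion with drift $\beta_\sigma=-\frac12(Dg_\sigma)^{-1}\Delta g_\sigma$. Let $P_0$ correspond to $c=I$. By \eqref{initial}, we may take $X_0$ uniform under all these laws.

Use time blocks of length $w=h\lceil h^{-1/2}\rceil$. We enlarge the data by revealing, for each block, the endpoints $x,x'$ of $X$ and the bridge of $Z$, that is, $Z$ minus its linear interpolation. For a candidate map $g$ with drift $\beta$, let $Z^g$ be this bridge plus the linear interpolation of $g^{-1}(x)$ and $g^{-1}(x')$. By Girsanov's theorem, the conditional log likelihood of the block is, up to a constant,
\begin{align*}
&-\frac{|g^{-1}(x')-g^{-1}(x)|^2}{2w}+\log\det Dg^{-1}(x')\\
&\qquad+\int\beta(Z^g)\cdot\dd Z^g-\frac12\int|\beta(Z^g)|^2\dd t-\frac12\sum_i|Y_i-g(Z^g_{ih})|^2.
\end{align*}

Take $g=\mathrm{id}+\vartheta\delta\psi((\cdot-x_l)/\delta)$ with $|\vartheta|\le\alpha$, where $l$ is the cube containing $x$. Under $P_0$, the oscillation $o$ of $X$ over the block is sub-Gaussian at scale $w^{1/2}$. The first two $\vartheta$-derivatives of $g^{-1}(x')-g^{-1}(x)$ and of $g(Z_t^g)-x$ are at most $Co$. Those of the Jacobian term are bounded, and $\beta(Z^g)$ and its derivatives are $O(1/\delta)$. Given the endpoints, the bridge is a Brownian motion plus a process whose total variation is sub-Gaussian at scale $w^{1/2}$.

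Since $w\le\delta^2$ and $w^2/h=O(1)$, it follows that the first two $\vartheta$-derivatives of the log likelihood are uniformly sub-exponential under $P_0$. By Taylor's formula, the likelihood ratios of block $j$ at $\vartheta=\pm\alpha$ therefore have the form
\[
1\pm A_j+B_j.
\]
Here $A_j$ and $B_j$ are $P_0$-martingale differences, with conditional variances $O(\alpha^2)$ and $O(\alpha^4)$.

Let $L_l^\pm$ be the running products of these ratios over the blocks starting in cube $l$. With $P_0$-probability tending to one, no block comes near a bump outside its starting cube. On this event, the likelihood ratio of the mixture is $\prod_l(L_l^++L_l^-)/2$. A block $j$ starting in cube $l$ multiplies this product by
\[
1+m_lA_j+B_j,\qquad m_l:=\frac{L_l^+-L_l^-}{L_l^++L_l^-}.
\]

From any starting point, the expected number of blocks starting in a given cube is $O(N\delta^d+1/w)=O(N\delta^d)$. By the Markov property, its moment of any fixed order $m$ is $O((N\delta^d)^m)$. So, with probability tending to one, all these numbers are at most $\bar n:=N\delta^dh^{-\eta}$.

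Stop each $L_l^\pm$ after $\bar n$ visits. Since $\bar n\alpha^2\to0$, Doob's inequality gives $\E\sup m_l^2\lesssim\bar n\alpha^2$. Hence the conditional variances of the martingale differences $m_lA_j+B_j$ sum to
\[
O_P(\delta^{-d}\bar n^2\alpha^4+N\alpha^4)=O_P(h^{(4s+d-2)\eta})=o_P(1).
\]
The likelihood ratio of the mixture therefore tends to one in $P_0$-probability. The total variation distance between the mixture and $P_0$ tends to zero, and the risk tends to one.
\end{proof}

\end{document}
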